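# WHEN CHOOSING IS POSSIBLE: A BAHADUR–SAVAGE DICHOTOMY FOR RISKS UNDER FRESH CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The risk of a forecast that is recalibrated on fresh data is the mean of a U-statistic. We determine when such risks can be compared, with a finite-sample guarantee, if no bound on the tails is known. Take IID data from any model closed under mixing and conditioning, and any question decided by the signs of finitely many U-statistic means. We prove that the answer can be certified at every law without ties if and only if one factor of the product of these means, which describes the boundary between answers, has a bounded kernel. For two procedures, the risk difference must be a bounded-kernel mean times a nonnegative one. Degree one recovers the obstruction of Bahadur and Savage. The theorem also excludes slow rates in models containing the point masses: if a semialgebraic function of such means has honest confidence intervals that shrink at every law, it has root-$N$ honest intervals outside an algebraic exceptional set. Finally, we treat conformal intervals under the interval score, with signed correction, equal pool sizes and scales bounded above and away from zero. Two such forecasts are comparable over all laws with finite first moments exactly when their scales are proportional and their endpoints stay a bounded distance apart.

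## 1 INTRODUCTION

Suppose two demand forecasts will each be recalibrated on new observations before use, and nobody can say how large demand may become. Can a finite record certify which forecast will score better? For the sign of a plain mean, no record suffices, because a rare, unseen value can reverse it (Bahadur & Savage, 1956). Anonymous (2026) found that calibrated intervals can escape this obstruction. If two forecasts share a bounded scale and have nearby endpoints, their paired score has an envelope that does not involve the response. That paper also shows that the envelope can fail when the scales differ, but it draws no general impossibility conclusion.

An unbounded paired score does not settle the matter. Let $X$ be binary, let the pool have three observations, and score by squared error. One procedure forecasts $Y_1$ if $X_3=1$ and $(Y_1+Y_2)/2$ otherwise. The other does the opposite. Their risk difference is

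$$\{\Pr(X=1)-\tfrac12\}\operatorname{Var}(Y).\tag{1}$$

It is unbounded in both directions, yet counting the ones among the covariates certifies its sign. We show that this is the only way around the obstruction. Whenever either of two procedures can be certified as the better one, their risk difference has a bounded factor that carries its sign.

**Contributions.** First, in models closed under mixing and conditioning, we characterize the sign questions about U-statistic means that can be certified at all laws without ties (Theorem 1). This covers selection among finitely many learning procedures under any loss with finite risks. A small amount of power at finitely many laws already forces an envelope over the whole model. Second, when the model contains the point masses, one explicit rule handles every certifiable question (Proposition 1), and semialgebraic parameters have no generic rate between root-$N$ and impossibility (Theorem 2). Third, for signed conformal calibration with scales bounded above and away from zero, the sufficient conditions of Anonymous (2026) are necessary up to the units of the scale (Theorem 3). Under further boundedness conditions on the forecasts, unequal calibration ranks permit certification in exactly one direction, and a known response range has an exact polynomial price (Propositions 2 and 3).

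## 2 QUESTIONS ABOUT A FRESH RISK

A *model* $\mathcal P$ is a nonempty set of laws on a measurable space that is closed under finite mixtures and under conditioning on events of positive probability. Examples are all laws with a finite $p$th moment, all compactly supported laws, all laws with a bounded density, and all finitely supported laws. A model can require a moment to be finite without bounding it numerically. Observations are IID throughout.

A *U-functional* of degree $d$ is a map $\theta(P)=\int h\,dP^d$ whose symmetric kernel $h$ is $P^d$-integrable for every $P\in\mathcal P$. A procedure fitted or calibrated on $m$ fresh observations and scored on one more has a risk of degree $m+1$. Constants, sums and products of U-functionals are U-functionals.

Fix U-functionals $\theta_1,\dots,\theta_J$, none identically zero. A law is *regular* if none of them vanishes there. A *question* assigns to each regular law an answer $\Psi(P)$ that depends only on their signs. Selection is a question: the $\theta_j$ are the pairwise risk differences, and $\Psi$ names the best procedure. So is any Boolean combination of polynomial inequalities between U-functionals, such as a threshold on a correlation or on an eigenvalue of a covariance matrix.

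The *advantage* of a test $\varphi\in[0,1]$ on $N$ observations at a regular law $P$ is

$$\mathbb E_P\varphi-\sup\{\mathbb E_Q\varphi:\ Q\in\mathcal P\text{ regular},\ \Psi(Q)\ne\Psi(P)\},\tag{2}$$

with $\sup\emptyset=0$. Positive advantage is a minimal form of certification. The test and the sample size may be tailored to $P$, and the power need only exceed the size.

### 2.1 The boundary between answers

Write $[P,Q]$ for the segment of mixtures of two laws. Call it a *crossing* if its endpoints are regular and have different answers.

A U-functional is a homogeneous polynomial on the linear span of $\mathcal P$. Lemma 1 gives a factorization

$$\theta_1\cdots\theta_J=c\,f_1^{e_1}\cdots f_r^{e_r}$$

into distinct irreducible U-functionals. Call $f_i$ a *wall* if there is a crossing on which no other factor vanishes. The *boundary functional* $g$ is the product of the walls, each taken once, and $k$ is its degree. If there is no wall, $g=1$. For the sign of equation 1, the only wall is $\Pr(X=1)-1/2$.

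## 3 A BOUNDED BOUNDARY IS NECESSARY AND SUFFICIENT

**Theorem 1 (The dichotomy).** *For any question on any model, the following are equivalent.*

*(a) At every regular law, some test has positive advantage.*

*(b) Every regular law has a total-variation neighborhood in which all regular laws share its answer.*

*(c) The boundary functional $g$ has a bounded kernel.*

*(d) At every regular law, there are tests whose advantage tends to one exponentially fast in $N$.*

*Moreover, there are finitely many regular laws and a constant $C$ with the following property. Let $\mathcal Q\subseteq\mathcal P$ be convex and contain them. Suppose that at each of them a test on $N$ observations has advantage at least $\beta>0$, with the supremum in equation 2 restricted to $\mathcal Q$. Then*

$$\sup_{Q\in\mathcal Q}|g(Q)|\le C(N/\beta)^k.\tag{3}$$

**Why the boundary must be bounded.** A test cannot notice a sufficiently rare contaminant, so contamination must leave every wall nearly in place. If $g$ were unbounded, the terms involving the contaminant would dominate it. Those terms spend at least one of the $k$ kernel arguments on the contaminant. They therefore have degree below $k$ in the clean law, and a polynomial of degree below $k$ cannot vanish on walls of total degree $k$. Appendix B.2 gives the proof.

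**Two procedures.** Call procedures $a,b$ *comparable* if, for every $\delta\in(0,1)$, there are rules that name one of them or abstain, with two properties. They name a strictly worse procedure with probability at most $\delta$, at every law and sample size. They name the better one with probability tending to one whenever the risks differ.

**Corollary 1 (Comparable pairs).** *Two procedures whose risks are U-functionals on a model are comparable if and only if*

$$R_a-R_b=g\,w$$

*for U-functionals $g,w$ such that $g$ has a bounded kernel and $w\ge0$ on $\mathcal P$. In that case Hoeffding's test for the sign of $g$ is a valid rule.*

In particular, an irreducible risk difference that takes both signs must itself have an envelope.

**A single rule.** With more than two procedures, the sign of $g$ need not determine the answer. One can instead certify that no wall lies between a pilot law and the truth. If $\gamma$ is the kernel of $g$, then

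$$g((1-t)P+tQ)=\sum_{j=0}^k\binom kj(1-t)^{k-j}t^j\,g_j(P,Q),\qquad g_j(P,Q)=\int\gamma\,d(P^{k-j}\otimes Q^j).\tag{4}$$

When the coefficients $g_j(P,Q)$ share one strict sign, $g$ has no zero on $[P,Q]$.

> **Algorithm 1** Certify the answer of a pilot law
>
> **Require:** A boundary kernel $|\gamma|\le B$ of degree $k\ge1$; a regular law $P_*$; $N$ observations; error budget $\delta$.
>
> 1. Take two disjoint samples of size $n=\lfloor N/2\rfloor$. Abstain if $n<k$.
> 2. Mix the empirical law of the first sample with $P_*$. Give $P_*$ the first weight among $1/N,1/(N+1),\dots$ that makes the mixture $\tilde P$ regular.
> 3. On the second sample, compute the U-statistics $U_j$ with kernels $\int\gamma\,d\tilde P^{k-j}$, for $j=1,\dots,k$.
> 4. Return $\Psi(\tilde P)$ if $\operatorname{sign}(g(\tilde P))\,U_j>B\sqrt{2\log(1/\delta)/\lfloor n/k\rfloor}$ for every $j$. Otherwise abstain.

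**Proposition 1 (One rule for all laws).** *Suppose the model contains all point masses and condition (c) holds with $k\ge1$. At every regular law, Algorithm 1 returns a wrong answer with probability at most $\delta$, and the right answer with probability tending to one. For selection, it returns a procedure of nonminimal risk with probability at most $\delta$ at every law, including laws with ties.*

**No slow rates.** Let $\tau=F(\theta_1,\dots,\theta_J)$, where $F:\mathbb R^J\to\mathbb R$ is semialgebraic. Consider it on $\mathcal D=\{P:D(P)\ne0\}$, for a U-functional $D\not\equiv0$ such as a denominator. Skill scores, regression coefficients and correlations have this form. Intervals are *honest at level $\delta$* if they cover $\tau(P)$ with probability at least $1-\delta$ for all $P\in\mathcal D$ and all $N$.

**Theorem 2 (Shrinking implies root-$N$).** *Suppose the model contains all point masses. Suppose also that, at some level $\delta<1/2$, honest intervals for $\tau$ shrink to length zero in probability at every law of $\mathcal D$. Then:*

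*(i) On $\mathcal D$, $\tau$ is a root of a nonzero polynomial whose coefficients are U-functionals with bounded kernels.*

*(ii) There is a U-functional $D'\not\equiv0$ such that, at any level, some honest intervals have length $O_P(N^{-1/2})$ at every law with $D'(P)\ne0$.*

The exceptional set is needed. For a Bernoulli parameter $p$, honest intervals for $|p-1/2|^{1/2}$ have length of order at least $N^{-1/4}$ at $p=1/2$.

## 4 WHICH CALIBRATED INTERVALS CAN BE COMPARED

We use the signed conformal calibration of Romano et al. (2019), with the scaling and midpoint collapse of Anonymous (2026). Forecast $j\in\{a,b\}$ has a center $z_j(x)$, a half-width $v_j(x)\ge0$ and a scale $c_j(x)\in[c_0,c_1]$, where $0<c_0\le c_1<\infty$. Its residual is $r_j=(|Y-z_j|-v_j)/c_j$. Its correction $q_j$ is the $s_j$th largest residual in a fresh pool of size $m_j$, where $s_j=\lfloor\alpha(m_j+1)\rfloor\ge1$ and $0<\alpha<1$. The issued half-width and the interval score are

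$$W_j=(v_j+c_jq_j)_+,\qquad S_j=2W_j+\tfrac2\alpha(|Y-z_j|-W_j)_+.$$

Put $R_j=\mathbb ES_j$ and $\theta=R_a-R_b$. The model consists of all laws under which $Y$, the centers and the half-widths are integrable.

**Theorem 3 (Equal pools).** *Let $m_a=m_b$. The forecasts are comparable if and only if $c_a/c_b$ is constant and $|z_a-z_b|+|v_a-v_b|$ is bounded.*

*If $c_a/c_b$ is not $P$-almost surely constant, then $P$ is a total-variation limit both of laws with $\theta>0$ and of laws with $\theta<0$. If $c_a/c_b$ is constant and $|z_a-z_b|+|v_a-v_b|$ is unbounded, the same holds for every $P$.*

At those laws neither forecast can be certified, at any sample size. Unequal ranks give a different outcome.

**Proposition 2 (Only the more robust forecast can be certified).** *Let $s_a>s_b$, and let $v_a$, $v_b$ and $z_a-z_b$ be bounded. The scales need not be proportional. For each $\delta$, some rule asserts $R_a<R_b$ with probability at most $\delta$ whenever this is false, and with probability tending to one whenever it is true. In the other direction, no test of the null hypothesis $R_a<R_b$ has power above its size at any law.*

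**The cost of a known range.** A bound $|Y|\le M$ restores comparison between different scales, at a price that can be computed.

**Proposition 3 (Label cost of unequal scales).** *Let $m_a=m_b$, with common rank $s$, and let the centers and half-widths be bounded. Fix a law $P$ with bounded response and $\theta(P)\ne0$, under which $c_a/c_b$ is not almost surely constant. Let $N(M)$ be the least sample size of a test with power at least $3/4$ at $P$ and size at most $1/4$ over laws with $|Y|\le M$ and the opposite sign of $\theta$. Then $N(M)=\Theta(M^{1/s})$ as $M\to\infty$, with everything else fixed.*

For $s\ge2$, a single outlier has a bounded effect on the paired score, so the influence function of $\theta$ at this $P$ is bounded. A first-order robustness check would miss the obstruction.

## 5 RELATED WORK

**Impossible inference.** Bahadur & Savage (1956) treated the mean. Donoho (1988), Romano (2004) and Bertanha & Moreira (2020) give conditions for impossibility or one-sided inference, based on denseness and semicontinuity. The step from (a) to (b) in Theorem 1 is their classical argument. Kraft (1955) and Le Cam & Schwartz (1960) give abstract criteria in terms of product laws. For general hypotheses, stability in total variation does not suffice. Whether atoms carry most of the mass is a stable question, but it cannot be certified at a continuous law. Our increment is that, for questions about U-functionals, stability forces a bounded kernel and hence a test. We know of no earlier version of this implication beyond degree one.

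**Comparing forecasts and algorithms.** Giacomini & White (2006) compare methods together with their estimation windows, asymptotically and under moment conditions. Arnold et al. (2024) use bounded contrasts of unbounded scores. Coelho (2026) shows that expected-shortfall forecasts can be certified without tail assumptions in only one direction. That is a precedent for Proposition 2, where the direction is instead set by the calibration rank. Luo & Barber (2024) study a different barrier, caused by black-box access and limited data, which is present even for bounded losses.

The closest work is Anonymous (2026). It supplies the fresh-calibration target and the sufficiency half of Theorem 3, with a sharp constant. Our equation 7 extends its two-point example with unequal scales.

**Polynomial functionals.** Halmos (1946) and Bickel & Lehmann (1969) used the polynomial structure of unbiasedly estimable parameters. Factorization of polynomials on infinite-dimensional spaces goes back to Mazur & Orlicz (1936). We prove the version needed here, including the fact that each factor has a kernel. The concentration bounds are those of Hoeffding (1963).

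## 6 CONCLUSION

In a model closed under mixing and conditioning, a sign question about U-functionals can be certified at all regular laws exactly when its boundary has a bounded kernel. A paired envelope is therefore necessary for two-sided comparison, up to a nonnegative factor. For the conformal intervals of Section 4 with equal pools, the criterion can be read from the fitted scales and endpoints before any label is collected.

## 7 LIMITATIONS

The results concern IID observations and expected scores. Closure under conditioning excludes models with a known moment or smoothness bound, where other comparisons are possible. Theorem 1 requires every answer to be certifiable. One-sided certification is settled only for the forecasts of Proposition 2.

We give no efficient method for factoring a general risk difference, and the constant in equation 3 comes from compactness. Section 4 does not treat nonnegative correction, or unequal pools with equal $s$. Proposition 3 shows that for large $s$ the harmful outliers must be enormous, so a weak range assumption may be enough in practice.

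## A FACTORING A U-FUNCTIONAL

**Setting.** Let $V$ be the linear span of $\mathcal P$. The variation measures of finitely many elements of $V$ are dominated by a multiple of a single law in $\mathcal P$. Hence $\mu\mapsto\int h\,d\mu^d$ extends each U-functional to a homogeneous polynomial on $V$.

A *slice* $E$ is the span of finitely many laws of $\mathcal P$. The positive multiples of the laws in $\mathcal P\cap E$ form a convex cone $K_E$, whose interior in $E$ is dense in $K_E$. In particular, a product of U-functionals that are not identically zero on $\mathcal P$ is not identically zero on $\mathcal P$. So regular laws exist. On a segment with one regular endpoint, all but finitely many laws are regular.

**Generic lines.** Let $\phi,\psi$ be coprime nonzero homogeneous polynomials on $E$. For $(\nu,\omega)$ outside a proper algebraic subset of $E^2$, the polynomials $\phi(\nu+\lambda\omega)$ and $\psi(\nu+\lambda\omega)$ have full degree in $\lambda$ and no common complex root. If $\phi$ is squarefree, its roots are also simple. To see this, take any $\omega$ with $\phi(\omega)\psi(\omega)\ne0$ as the last basis vector. By Gauss's lemma, the resultant and the discriminant in the last coordinate are nonzero polynomials.

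**Lemma 1 (Factors have kernels).** *A U-functional $\Theta\not\equiv0$ can be written as $c\prod_if_i^{e_i}$, where the $f_i$ are U-functionals. There is a slice $E_0$ such that the $f_i$ are irreducible and pairwise nonproportional on every slice containing $E_0$.*

*Proof.* Among the slices on which $\Theta$ is nonzero, choose $E_0$ to minimize the number of real irreducible factors, counted with multiplicity. Subject to this, maximize the number of nonproportional factors.

Let $E\supseteq E_0$. The irreducible factors of $\Theta|_E$ are homogeneous and do not vanish identically on $E_0$, so they keep their degrees there. By minimality they remain irreducible on $E_0$. By maximality, nonproportional factors remain nonproportional. Thus each irreducible factor of $\Theta|_{E_0}$ has a unique extension to an irreducible factor of $\Theta|_E$, with the same multiplicity. Uniqueness makes the extensions compatible across slices. They define polynomials $f_i$ on $V$ with the stated product.

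It remains to find a kernel for $f=f_i$. Let it have degree $p$ and multiplicity $e$. Choose $\nu,\omega\in E_0$ such that $\prod_if_i(\nu+\lambda\omega)$ has full degree and simple roots. Let $\lambda_1,\dots,\lambda_p$ be the roots belonging to $f$, and write

$$\Theta(\nu+\mu+\lambda\omega)=\sum_n\xi_n(\mu)\lambda^n.$$

By Fubini's theorem, each $\xi_n(\mu)-\xi_n(0)$ is a sum of U-functionals of positive degree in $\mu$. Their kernels are partial integrals of the kernel of $\Theta$, set to zero where the integrals diverge.

At $\mu=0$, each $\lambda_l$ is a root of multiplicity exactly $e$, so it is a simple root of the $(e-1)$th derivative in $\lambda$. The implicit function theorem gives an analytic function $\Lambda_l$ of the coefficient vector, defined near $\xi(0)$, which is the unique root of that derivative near $\lambda_l$.

Fix $\mu\in V$. For small $\epsilon$, the polynomial $f(\nu+\epsilon\mu+\lambda\omega)$ has a root near $\lambda_l$. This is a root of $\Theta(\nu+\epsilon\mu+\lambda\omega)$ of multiplicity at least $e$, so it equals $\Lambda_l(\xi(\epsilon\mu))$. Therefore

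$$f(\nu+\epsilon\mu)=f(\omega)\prod_{l=1}^p\{-\Lambda_l(\xi(\epsilon\mu))\}.$$

The coefficient of $\epsilon^p$ on the left is $f(\mu)$. On the right it is a finite linear combination of products of U-functionals of total degree $p$, with complex coefficients that do not depend on $\mu$. Taking real parts gives a kernel for $f$. ∎

**Lemma 2 (Bounded means have bounded kernels).** *A U-functional that is bounded on a model has a bounded kernel.*

*Proof.* Let $|g|\le B_0$ on $\mathcal P$, with symmetric kernel $\gamma$ of degree $k\ge1$. Polarization gives

$$\int\gamma\,d(P_1\otimes\cdots\otimes P_k)=\frac1{k!}\sum_{\emptyset\ne S\subseteq[k]}(-1)^{k-|S|}g\Big(\sum_{i\in S}P_i\Big).$$

By convexity and homogeneity, its magnitude is at most $B=(2k)^kB_0/k!$. Taking $P_i=P(\cdot\mid A_i)$ shows that $|\int_A\gamma\,dP^k|\le BP^k(A)$ for every rectangle $A$. The monotone class theorem extends this to all measurable $A$. So $|\gamma|\le B$ almost everywhere under every $P^k$ with $P\in\mathcal P$, and truncating $\gamma$ at $\pm B$ leaves $g$ unchanged. ∎

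## B PROOFS OF THE GENERAL RESULTS

We use the following bound of Hoeffding (1963). If $U$ is a U-statistic on $N\ge k$ observations, with degree at most $k$ and kernel bounded by $B$, then

$$\Pr(U-\mathbb EU\ge t)\le\exp\{-\lfloor N/k\rfloor t^2/(2B^2)\}.\tag{5}$$

### B.1 Walls and crossings

Apply Lemma 1 to $\theta_1\cdots\theta_J$. Homogeneity lets us treat segments in $K_E$ as segments of laws.

**Lemma 3 (Every crossing meets a wall).** *The boundary functional vanishes somewhere on every crossing.*

*Proof.* Suppose a crossing has no zero of $g$. Take a slice $E\supseteq E_0$ containing it. Small moves of its endpoints within $K_E$ preserve their regularity, their answers, and the absence of zeros of $g$. By the fact about generic lines, we can arrange that no two factors vanish at the same point of the segment.

The factors have finitely many zeros on the segment, and the answer is constant between consecutive zeros. It therefore changes across one of them. A short subsegment around that point is a crossing on which only one factor vanishes. That factor is a wall, a contradiction. ∎

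The only property of $\Psi$ used here is that it is constant along segments of regular laws.

Now fix a slice $E\supseteq E_0$ that contains, for each wall, a crossing on which only that wall vanishes.

**Lemma 4 (Low degree misses a crossing).** *There are finitely many crossings $I_1,\dots,I_L$ in $E$ such that every nonzero homogeneous polynomial on $E$ of degree below $k$ has no zero on at least one of them.*

*Proof.* Let $H$ be such a polynomial. The walls are distinct irreducibles of total degree $k$, so some wall $f$ is coprime to $H$. Take the crossing of $f$. Move its endpoints slightly, so that $f$ is still the only factor vanishing on it and $f,H$ have no common zero on it. The answer changes across some zero of $f$. A short subsegment around that zero is a crossing on which $H$ has no zero.

Having no zero on a fixed compact segment is an open condition on $H$. In each degree $0,\dots,k-1$ the unit sphere of polynomials is compact, so finitely many crossings suffice. ∎

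**Lemma 5 (Rigidity).** *Consider the homogeneous polynomials $G(\mu,t)$ of degree $k$ on $E\times\mathbb R$ such that $G(\cdot,0)=g|_E$ and such that $G(\cdot,t)$ has a zero on every $I_l$ for every $t\in[0,1]$. They form a bounded set.*

*Proof.* Otherwise take a sequence with $\|G_n\|\to\infty$. Along a subsequence, $G_n/\|G_n\|$ converges to some $G\ne0$ with $G(\cdot,0)=0$. By compactness of the segments, $G(\cdot,t)$ still has a zero on every $I_l$.

Write $G(\mu,t)=t^j\{H(\mu)+O(t)\}$ with $H\ne0$. Then $j\ge1$, so $H$ is homogeneous of degree $k-j<k$. Dividing by $t^j$ and letting $t\downarrow0$ shows that $H$ has a zero on every $I_l$. This contradicts Lemma 4. ∎

### B.2 Proof of Theorem 1

If $k=0$, Lemma 3 shows that all regular laws have the same answer, and every claim is trivial. Let $k\ge1$.

**(a) implies (b).** We have $|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le N\,\mathrm{TV}(P,Q)$. So advantage $\beta$ at $P$ forces every regular law at distance less than $\beta/N$ to share the answer of $P$.

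**(b) implies (c).** Choose $\rho>0$ such that, for each endpoint $P$ of $I_1,\dots,I_L$, regular laws at distance less than $\rho$ share its answer. Fix $Q\in\mathcal P$. For $t\in[0,1]$, the law $(P+t\rho Q)/(1+t\rho)$ is at distance less than $\rho$ from $P$, and it is regular for all but finitely many $t$.

Outside finitely many values of $t$, contamination therefore turns each $I_l$ into another crossing. By Lemma 3, the polynomial

$$G(\mu,t)=g(\mu+t\rho Q)$$

has a zero $\mu\in I_l$ for those $t$, and by compactness for all $t\in[0,1]$. Lemma 5 gives a constant $C$, independent of $Q$ and $\rho$, with

$$\rho^k|g(Q)|=|G(0,1)|\le C.$$

Lemma 2 now gives (c).

This argument used only the endpoints of the $I_l$ and their mixtures with $Q$. Taking $\rho=\beta/N$ and $Q\in\mathcal Q$ therefore proves equation 3.

**(c) implies (d).** Let $P$ be regular, so that $g(P)\ne0$, and let $\sigma$ be the sign of $g(P)$. For $j=1,\dots,k$, let $U_j$ be the U-statistic with kernel $\int\gamma\,dP^{k-j}$. Under $Q$ its mean is $g_j(P,Q)$. Set $\varphi=1$ when $\sigma U_j>|g(P)|/2$ for all $j$.

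Under $P$, every mean equals $g(P)$. If $Q$ is regular with another answer, Lemma 3 and equation 4 give some $j\ge1$ with $\sigma g_j(P,Q)\le0$. By equation 5, the advantage is at least

$$1-(k+1)\exp\{-\lfloor N/k\rfloor g(P)^2/(8B^2)\}.$$

Finally, (d) implies (a). ∎

### B.3 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Put $\theta=R_a-R_b$. Given the factorization, $g$ has the sign of $\theta$ whenever $\theta\ne0$. Use the sign of the U-statistic for $g$ when its magnitude exceeds $B\sqrt{2\log(1/\delta)/\lfloor N/k\rfloor}$, and abstain otherwise. Equation 5 gives both required properties. If $g$ is constant, no data are needed.

Conversely, let the pair be comparable. The case $\theta\equiv0$ is trivial. Otherwise (a) holds for the question $\operatorname{sign}\theta$, so its boundary functional $g$ has a bounded kernel. The quotient $w=\theta/g$ is a constant times a product of powers of the $f_i$.

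We claim that $\operatorname{sign}w$ has no wall. Suppose $w$ has opposite signs at the ends of a segment on which only $f_i$ vanishes. Then $f_i$ has opposite signs there, and its exponent in $w$ is odd. If $e_i$ is odd, this segment makes $f_i$ a wall of $\operatorname{sign}\theta$, so its exponent in $w$ is $e_i-1$. If $e_i$ is even, $f_i$ cannot be a wall of $\operatorname{sign}\theta$, so its exponent in $w$ is $e_i$. The exponent is even in both cases, a contradiction.

By Lemma 3, $w$ has one sign on regular laws. Negate both $g$ and $w$ if necessary. Continuity along segments then gives $w\ge0$ on $\mathcal P$. ∎

*Proof of Proposition 1.* Step 2 terminates because $P_*$ is regular. Condition on the first sample, and let $P$ be the true law.

If $P$ is regular and $\Psi(\tilde P)\ne\Psi(P)$, then $g$ has a zero on $[\tilde P,P]$. For selection, the same holds at any $P$ where $\Psi(\tilde P)$ has nonminimal risk, because the segment contains regular laws near $P$ with another answer. By equation 4, some $j\ge1$ then has $\operatorname{sign}(g(\tilde P))\,g_j(\tilde P,P)\le0$. By equation 5, that $U_j$ passes step 4 with probability at most $\delta$.

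At a regular $P$, the law of large numbers for bounded V-statistics gives $g_j(\tilde P,P)\to g(P)\ne0$ in probability, for $j=0,\dots,k$. With probability tending to one, the segment has no zero of $g$, so the pilot answer is right, and step 4 returns it. ∎

### B.4 Proof of Theorem 2

**Continuity.** Fix $P\in\mathcal D$ and $\epsilon>0$. Choose $N$ so that, under $P$, the interval is longer than $\epsilon$ with probability below $(1-2\delta)/2$. Let $Q\in\mathcal D$ satisfy $N\,\mathrm{TV}(P,Q)<(1-2\delta)/2$. With positive probability under $P$, the interval has length at most $\epsilon$ and covers both $\tau(P)$ and $\tau(Q)$. So $\tau$ is continuous on $\mathcal D$ in total variation.

**Making the threshold part of the law.** Add two points to the sample space, with point masses $\delta_+$ and $\delta_-$. Their mixtures with $\mathcal P$ form a model. Let any positive multiple of $P+u_+\delta_++u_-\delta_-$ encode the pair $(P,u)$, where $u=u_+-u_-$.

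Since $F$ is semialgebraic, the truth of $\tau(P)>u$ is determined by the signs of finitely many polynomials in $u$ and the $\theta_j(P)$. After multiplication by powers of the mass of the original space, these are U-functionals on the enlarged model. Discard those that vanish identically, and add that mass and $D$ to the list. This defines a question. Let $\Theta$ be the product of its functionals.

At a regular pair the answer is locally constant in $u$, so $u\ne\tau(P)$. Continuity of $\tau$ then gives condition (b). By Theorem 1, the boundary functional has a bounded kernel. It divides $\Theta$, so it depends on $u_+,u_-$ only through $u$. Write it as

$$\Phi(P,u)=\sum_{i=0}^n\phi_i(P)u^i,\qquad\phi_n\not\equiv0,$$

where the $\phi_i$ have bounded kernels.

Let $D_1\not\equiv0$ be a coefficient of $\Theta$ as a polynomial in $u$. If $D_1(P)\ne0$, then $P\in\mathcal D$ and $(P,u)$ is regular for all but finitely many $u$. The answer changes at $u=\tau(P)$, so Lemma 3 gives $\Phi(P,\tau(P))=0$. In particular $n\ge1$. Every law in $\mathcal D$ is a limit, along a segment, of laws with $D_1\ne0$. Continuity proves (i).

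Since $\Phi$ is squarefree, the resultant $D_2$ of $\Phi$ and $\partial_u\Phi$ is a nonzero U-functional. Put $D'=D_1D_2$. If $D'(P)\ne0$, then $\tau(P)$ is a simple root of $\Phi(P,\cdot)$.

**A comparison along segments.** Let $D_1(\tilde P)\ne0$ and $P\in\mathcal D$. We claim that

$$\Phi(\cdot,u)\text{ has no zero on }[\tilde P,P]\quad\Longrightarrow\quad(\tau(\tilde P)-u)(\tau(P)-u)>0.\tag{6}$$

By (i), neither factor on the right is zero. Move $P$ slightly along the segment, and then move $u$ slightly, to make both pairs regular. This preserves both signs and the absence of zeros. Lemma 3 then gives the claim.

**The interval.** Form $\tilde P$ as in Algorithm 1, requiring $D_1\ne0$ in place of regularity. Write all the $\phi_i$ with one common degree, and let $\phi_{ij}(\tilde P,P)$ be their coefficients as in equation 4. At any chosen level, equation 5 and a union bound on the second sample give a confidence box for this array, with sides $O(N^{-1/2})$.

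Call $u$ *cleared* if the sums $\sum_i\phi'_{ij}u^i$ share one strict sign over all $j$ and all arrays $\phi'$ in the box. Report the closed interval from the supremum of the cleared values below $\tau(\tilde P)$ to the infimum of the cleared values above it. An endpoint is infinite if there is no such value. By equation 6, the interval covers $\tau(P)$ whenever the box is correct, so it is honest.

Now let $D'(P)\ne0$. Bounded V-statistics have error $O_P(N^{-1/2})$. Hence the true coefficients and the whole box lie within $O_P(N^{-1/2})$ of the values $\phi_i(P)$. The root $\tau(P)$ is simple. So for large $K$ and all large $N$, with probability as close to one as desired, both values $\tau(P)\pm KN^{-1/2}$ are cleared and satisfy the hypothesis of equation 6. Then $\tau(\tilde P)$ lies between them, and so does the reported interval. ∎

## C PROOFS FOR CALIBRATED INTERVALS

**Contamination.** For $0<t<1$, put $P_{t,x,y}=(1-t)P+t\delta_{(x,y)}$. This law is within total variation $t$ of $P$. Call draws from $P$ *clean* and the others *outliers*. Define

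$$T_j(t)=\Pr\{\mathrm{Bin}(m_j,t)\ge s_j\},\qquad\kappa_j(x)=\mathbb E_Pc_j(X)/c_j(x).$$

Fix the clean draws and let $y\to\infty$. If the pool has at least $s_j$ outliers, the correction is eventually the outlier's residual. A clean query then costs $2yc_j(X)/c_j(x)+o(y)$, and an outlying query costs $2y+o(y)$. With fewer outliers the correction is a clean residual, and the two costs are $o(y)$ and $2y/\alpha+o(y)$. Dominated convergence gives

$$\lim_{y\to\infty}\frac{R_j(P_{t,x,y})}{y}=\frac{2t}\alpha+2T_j(t)\Big\{(1-t)\kappa_j(x)+t-\frac t\alpha\Big\}.\tag{7}$$

### C.1 Proof of Theorem 3

Write $m,s,T$ for the common values, and put $\Delta z=z_a-z_b$ and $\Delta v=v_a-v_b$.

**Sufficiency.** Multiplying a scale by a positive constant does not change the issued interval. So proportional scales may be taken to be equal. Order statistics, positive parts and the score are Lipschitz. Hence, with the maximum taken over the pool and the query,

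$$|S_a-S_b|\le C\max_i\{|\Delta z(X_i)|+|\Delta v(X_i)|\}.\tag{8}$$

If the right side is bounded, Corollary 1 applies with $w=1$.

**Nonproportional scales.** By equation 7,

$$\theta(P_{t,x,y})/y\to2T(t)(1-t)\{\kappa_a(x)-\kappa_b(x)\}.$$

The last factor has the sign of $\mathbb E_Pc_a/\mathbb E_Pc_b-c_a(x)/c_b(x)$. The first ratio is a weighted mean of $c_a/c_b$. If $c_a/c_b$ is not almost surely constant, both signs occur as $x$ varies. Since $t$ is arbitrary, $P$ is a limit of laws of either sign.

The contaminated laws have $\theta\ne0$, and their scale ratio is still not almost surely constant. Condition (b) fails at them, so the pair is not comparable.

**Equal scales and distant endpoints.** Fix any $P$ and $t$. Below, $O(1)$ terms are bounded uniformly in $x$, and $\Delta z,\Delta v,\kappa$ are evaluated at $x$. Equation 8 justifies taking the limit $y\to\pm\infty$ inside the expectation. The conditional means of $S_a-S_b$ have the following limits.

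| Outliers in the pool | Clean query | Outlying query |
|---|---|---|
| At least $s$ | $2\kappa(\mp\Delta z-\Delta v)+O(1)$ | $\mp2\Delta z$ |
| Fewer than $s$ | $O(1)$ | $\mp\frac2\alpha\Delta z-(\frac2\alpha-2)\Delta v+O(1)$ |

The last entry uses $|W_j-v_j|\le c_1|q_j|$. Averaging and choosing the better sign of $y$ gives

$$\sup_y\theta(P_{t,x,y})\ge A|\Delta z|-A'\Delta v-O(1),\tag{9}$$

where $A$ and $A'$ lie between positive constants that do not depend on $x$.

Next, let $y$ be the endpoint $z_b(x)\pm v_b(x)$ that is farther from $z_a(x)$. The outlier has zero residual for $b$, so $R_b\le2tv_b(x)+O(1)$. Every score satisfies $S_j\ge2\max(W_j,|Y-z_j|)$. An outlying query therefore always costs forecast $a$ at least $2v_b(x)$. With an entirely clean pool, its mean cost is at least $2v_a(x)-O(1)$. Thus

$$\sup_y\theta(P_{t,x,y})\ge2t(1-t)^m\Delta v-O(1).\tag{10}$$

Suppose $|\Delta z|+|\Delta v|$ is unbounded. If $\Delta v$ is unbounded above, so is the right side of equation 10. Otherwise the right side of equation 9 is unbounded above. In either case, some law within $t$ of $P$ has $\theta>0$. Exchanging $a$ and $b$ gives one with $\theta<0$. So regular laws exist, and (b) fails at each of them. ∎

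### C.2 Proof of Proposition 2

Since $s_a>s_b$, we have $T_a(t)/T_b(t)\to0$ as $t\downarrow0$. By equation 7, $\theta(P_{t,x,y})<0$ for each small $t$ and all sufficiently large $y$. Every law is therefore a total-variation limit of null laws, which proves the negative claim.

For the positive claim, choose $\lambda\ge1$ such that $r_a\le\lambda\max(r_b,1)$ everywhere. For an integer $K\ge1$, cap the correction of $a$ at $\lambda K$ and that of $b$ at $K$. Let $R_j^K$ and $\theta^K$ be the resulting risks and contrast. The issued half-widths are now bounded, so $\theta^K$ has a bounded kernel. By dominated convergence, $\theta^K\to\theta$ at every law.

At a correction $u>0$, the score has derivative $2c_j(1-\mathbf 1\{r_j>u\}/\alpha)$ almost everywhere. Also $\Pr(q_j>u)=T_j(\Pr\{r_j>u\})$. Write $\bar F(u)=\Pr(r_b>u)$. Independence of the pool and the query gives, at every law,

$$R_a-R_a^K\le2c_1\lambda\int_K^\infty T_a(\bar F(u))\,du,$$

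$$R_b-R_b^K\ge\Big(2c_0-\frac{2c_1\bar F(K)}\alpha\Big)\int_K^\infty T_b(\bar F(u))\,du.$$

Because $T_a/T_b\to0$ at zero, there is an $\eta>0$, independent of $K$ and of the law, such that $\bar F(K)<\eta$ implies $\theta\le\theta^K$.

Assert $R_a<R_b$ if, for some $K\le N$, Hoeffding upper bounds at level $2^{-K}\delta$ show both $\theta^K<0$ and $\bar F(K)<\eta$. When $\theta\ge0$, one of these two statements is false for each $K$, so the error probability is at most $\delta$. When $\theta<0$, both are true for some fixed $K$, and the power tends to one. ∎

### C.3 Proof of Proposition 3

**Lower bound.** Take $y=M$ large. The paired score is bounded independently of $M$, unless the query is clean and the pool has at least $s$ outliers. On that event it equals $2M\{c_a(X)/c_a(x)-c_b(X)/c_b(x)\}+O(1)$. Uniformly in $t$ and large $M$,

$$\theta(P_{t,x,M})=\theta(P)+O(t)+2MT(t)(1-t)\{\kappa_a(x)-\kappa_b(x)\}.$$

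Choose $x$ so that the last term opposes $\theta(P)$. Since $T(t)\ge t^s$, the choice $t=CM^{-1/s}$ reverses the sign, for a large constant $C$ and all large $M$. The test needs $Nt\ge1/2$, so $N(M)\ge M^{1/s}/(2C)$.

**Upper bound.** Choose $K>0$ above both residuals, $P$-almost surely, and cap both corrections at $K$. The capped contrast $\theta^K$ has a kernel bounded independently of $M$, and $\theta^K(P)=\theta(P)$.

For a law $Q$ with $|Y|\le M$, put $p=Q\{\max(r_a,r_b)>K\}$. A cap acts only when at least $s$ pool observations exceed it. Hence $|\theta(Q)-\theta^K(Q)|\le C'Mp^s$ for $M\ge1$.

Set $\varphi=1$ when no observed residual exceeds $K$ and the U-statistic for $\theta^K$ is within $|\theta(P)|/4$ of $\theta(P)$. By equation 5, the power at $P$ is at least $3/4$ once $N$ exceeds a constant.

Let $Q$ have the opposite sign. If $C'Mp^s\le|\theta(P)|/2$, then $|\theta^K(Q)-\theta(P)|\ge|\theta(P)|/2$, and equation 5 gives $\mathbb E_Q\varphi\le1/4$ once $N$ exceeds a constant. Otherwise $p\ge c'M^{-1/s}$ for a constant $c'>0$, and $\mathbb E_Q\varphi\le e^{-Np}$. A sample size of order $M^{1/s}$ therefore makes the size at most $1/4$. ∎
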